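# Distributional Off-Policy Evaluation with Convex–Concave Quantile Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile critics are a standard way to learn return distributions, but beyond the tabular case their guarantees rest on Bellman completeness. For the mean, Tsitsiklis and Van Roy showed that completeness is unnecessary: on-policy temporal-difference learning with arbitrary linear features converges to a near-best approximation. We prove a counterpart for quantile functions.

We introduce a single-transition loss for two quantile critics. Its expectation is strongly convex in one critic and strongly concave in the other, although the Bellman operator is nonlinear in the quantiles. For on-policy data and any convex class of non-crossing critics, the saddle point is within a factor $16/(1-\gamma)$ of the best approximation in 2-Wasserstein distance. With linear features, stochastic gradient descent–ascent converges to it with mean squared error $O(1/N)$. Rewards need only bounded second moments, and no density is assumed.

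The same loss gives a fast-rate oracle inequality for deep networks. For off-policy data with one-step coverage, a convex reweighting yields root-$N$ rates in regular linear quantile models and the minimax rate $N^{-\beta/(2\beta+d)}$ in Hölder models. The quantile level does not count toward the dimension $d$.

## 1 Introduction

Off-policy evaluation (OPE) asks how a policy would perform, given transitions logged under another policy. When decisions carry risk, as in treatment planning, one wants the distribution of the return as well as its mean. Distributional reinforcement learning learns this distribution from a Bellman equation (Bellemare et al., 2017a). Many of its most successful critics represent quantiles and are trained with the check loss (Dabney et al., 2018a,b).

In tabular models, quantile temporal-difference (TD) learning converges (Rowland et al., 2024), and sharp rates are available (Cheng et al., 2026a,b). With function approximation, Kuang et al. (2026) treat the quantile level as a continuous input and use the fitted quantile function to generate Bellman targets. They prove nonparametric rates for the resulting iteration, DQPOPE. Their analysis assumes a curvature condition on the check loss. It also assumes Bellman completeness: the backup of every critic must have a smooth quantile function.

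For the mean, the basic theorem of function approximation needs no completeness. Tsitsiklis and Van Roy (1997) proved that on-policy TD with any linear features has a unique solution and converges to it, with error at most $1/(1-\gamma)$ times that of the best approximation. Bellemare et al. (2019) obtained an analogue for critics that are linear in the *probabilities*, where the Bellman operator remains linear. In quantile coordinates the operator involves sorting, and the check-loss fit is not an orthogonal projection. To our knowledge, no one-step quantile method has been shown to have such a guarantee.

We construct one, called **C**onvex–concave **Q**uantile **P**rocess **R**egression (CQPR). It keeps the sampling scheme of DQPOPE and changes the loss. The contributions are as follows.

- **A convex–concave form of the quantile Bellman equation.** We weight the check loss by the level derivative of a second critic and add two quadratic terms. The resulting game is strongly convex–concave, with gradients passing through the Bellman target (Theorem 4.2).
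- **A Tsitsiklis–Van Roy theorem for quantiles.** The solution is near-best in 2-Wasserstein distance (Theorem 4.3). An incremental algorithm converges to it, and also learns along a single trajectory without any mixing assumption (Theorem 4.4). Return laws may have atoms, gaps or no density.
- **Statistical rates without completeness.** We prove oracle inequalities for general classes on-policy (Theorem 4.5) and for linear classes off-policy (Theorem 4.7). In Hölder models the latter improves the exponent $\beta/(2\beta+d+1)$ of Kuang et al. to the optimal $\beta/(2\beta+d)$. It uses only convex optimization, under a stronger coverage condition.

## 2 Problem Setup and Notations

**Notations.** We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(0,1)$, and $|\cdot|$ for the Euclidean norm. The check loss is $\rho_\tau(z)=\max\{\tau z,(\tau-1)z\}$. For $f:\mathcal X\times[0,1]\to\mathbb R$ and a measure $\nu$ on $\mathcal X$, put
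$$f(x)=f(x,\cdot),\qquad \dot f=\partial_\tau f,\qquad \|f\|_\nu^2=\int\|f(x)\|_2^2\,d\nu(x).$$
The letter $c$ denotes an absolute constant that may change between lines.

**Markov Decision Processes.** Let $\mathcal X=\mathcal S\times\mathcal A$ be a standard Borel state–action space and let $\gamma\in[0,1)$. From $X=x$ the environment draws a reward $R$ and a next state, and the target policy $\pi$ draws the next action. The new pair $X'$ has law $P^\pi(\cdot|x)$. Throughout, we assume
$$\sup_x\mathbb E[R^2\mid X=x]<\infty .$$
Let $\eta^\pi(x)$ be the law of $\sum_{t\ge0}\gamma^tR_t$ started at $x$, and let $f^*(x)$ be its quantile function. Then $\sup_x\|f^*(x)\|_2<\infty$.

A *critic* is a bounded measurable function $f$ on $\mathcal X\times[0,1]$ that is Lipschitz in $\tau$, uniformly in $x$. It is *non-crossing* if it is nondecreasing in $\tau$. It generates the law $\eta_f(x)$ of $f(x,U)$, where $U\sim\mathrm{Unif}(0,1)$ is independent of the transition. The Bellman backup $(\mathcal T^\pi\eta_f)(x)$ is the law of $R+\gamma f(X',U)$ given $X=x$, and $\mathcal T^\pi\eta^\pi=\eta^\pi$. The function $f^*$ need not be a critic.

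**Off-policy evaluation.** Unless stated otherwise, the data $(x_i,r_i,x_i')_{i\le N}$ are independent copies of $(X,R,X')$ with $X\sim\mu$. The law of $X'$ is $\mu'$. We call $\mu$ *on-policy* if $\gamma\mu'\le\mu$. This includes every stationary law and every discounted occupancy measure of $\pi$.

Accuracy is measured by $\mathsf W_\nu^2(\eta,\eta')=\int\mathcal W_2^2(\eta(x),\eta'(x))\,d\nu(x)$. Coupling through $U$ gives
$$\mathsf W_\nu(\eta_f,\eta^\pi)\le\|f-f^*\|_\nu,$$
with equality for non-crossing $f$. Suppose the initial state–action law is at most $C\mu$. The same coupling bounds the $\mathcal W_2$ error of the overall return law, and hence the error of the policy value, by $\sqrt C\,\|f-f^*\|_\mu$.

## 3 Convex–Concave Quantile Process Regression (CQPR)

### 3.1 Foundations and Implementation of CQPR

CQPR trains a critic $f$ against an adversary $g$ from the same class. Fix $\lambda\in(0,1/3]$. Given a transition $(x,r,x')$ and levels $\tau,u\in[0,1]$, set
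$$y=r+\gamma f(x',u),\qquad h=(1-\lambda)f+\lambda g .$$
The loss is
$$\ell(f,g)=\dot g\,\rho_\tau(y-h)-\tfrac12(y-g)^2+\big(\tfrac12-\lambda\big)(f-g)^2, \tag{1}$$
where $f,g,\dot g,h$ are evaluated at $(x,\tau)$. Let $\bar\ell$ be its average over independent uniform $\tau$ and $u$, and let $J(f,g)=\mathbb E\,\bar\ell(f,g)$. CQPR solves
$$\min_{f\in\mathcal F}\ \sup_{g\in\mathcal F}\ J(f,g). \tag{2}$$

**Proposition 3.1.** For non-crossing critics $f$ and $g$,
$$\big(\tfrac12-\lambda\big)\mathsf W_\mu^2(\eta_f,\eta_g)-\tfrac12\mathsf W_\mu^2(\mathcal T^\pi\eta_f,\eta_g)\ \le\ J(f,g)\ \le\ \frac{1-\lambda}{2\lambda}\,\mathsf W_\mu^2(\mathcal T^\pi\eta_f,\eta_f).$$

Thus the adversary scores by showing that one Bellman backup moves $f$ closer to $g$. If $f$ is far from the truth and $\mathcal T^\pi$ contracts, any $g$ near $f^*$ scores highly. If $f$ nearly solves the Bellman equation, no $g$ does.

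For linear critics $f_\theta(x,\tau)=\theta^\top\phi(x,\tau)$ with $\theta\in\Theta$, the method is incremental.

> **Algorithm 1 (CQPR).** Choose $\theta_1,\omega_1\in\Theta$. For $k=1,2,\dots$:
>
> 1. Receive a transition and draw independent $\tau_k,u_k\sim\mathrm{Unif}(0,1)$.
> 2. Differentiate $\ell(f_\theta,f_\omega)$ at $(\theta_k,\omega_k)$, including through $y$, with $\rho_\tau'(z)=\tau-\mathbf 1\{z\le0\}$.
> 3. Set $\theta_{k+1}=\Pi_\Theta(\theta_k-\alpha_k\nabla_\theta\ell)$ and $\omega_{k+1}=\Pi_\Theta(\omega_k+\alpha_k\nabla_\omega\ell)$, where $\Pi_\Theta$ is Euclidean projection.

For example, take $f_\theta=\sum_j\varphi_j(x)\{\theta_{j0}+\sum_{l\ge1}\theta_{jl}e_l(\tau)\}$ with $\varphi_j\ge0$ and nondecreasing $e_l$. Any box $\Theta$ with $\theta_{jl}\ge0$ for $l\ge1$ gives non-crossing critics. An update then takes time linear in the number of parameters.

### 3.2 Advantages over Fitted Quantile Iteration

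**Stability.** A small example shows why the loss has to change. Take a deterministic cycle of three states with zero rewards and uniform $\mu$. Let $f_\theta(x,\tau)=\theta\varphi(x)$, where $\varphi$ takes the values $4,6,9$ along the cycle. The data are on-policy and $f^*=0$ lies in the class. Fitted check-loss iteration minimizes
$$|6\gamma\theta_k-4\theta|+|9\gamma\theta_k-6\theta|+|4\gamma\theta_k-9\theta|.$$
Since $4+6>9$, it returns $\theta_{k+1}=\frac32\gamma\theta_k$, which diverges for $\gamma>2/3$. CQPR converges to $f^*$ for every $\gamma<1$.

**Where convexity comes from.** The quantile function of a backup is nonlinear in $f$, but the generated sample $y$ is affine in $f$. Loss (1) uses only this sample. The check loss does the sorting implicitly, and its weight $\dot g$ is nonnegative. Placing the threshold $h$ between $f$ and $g$ yields the upper bound in Proposition 3.1 without any density condition.

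**Unbiased gradients.** Sample Wasserstein losses have biased gradients (Bellemare et al., 2017b). Loss (1) has unbiased gradients from one transition, and it still controls the Wasserstein error.

## 4 Theoretical Results

**Assumption 4.1 (Stability).** There is $\kappa\in[0,1)$ such that $\gamma^2\|f-g\|_{\mu'}^2\le\kappa\|f-g\|_\mu^2$ for all $f,g\in\mathcal F$. We set $\lambda=(1-\kappa)/3$.

This is a low-distribution-shift condition of the kind used for the mean by Wang et al. (2021). **For on-policy data it holds for every class, with $\kappa=\gamma$.** Section 4.3 enforces it off-policy by reweighting.

### 4.1 Convexity, Approximation and Convergence

**Theorem 4.2 (Convex–concave structure).** Let $\mathcal F$ be a convex class of non-crossing critics satisfying Assumption 4.1. On $\mathcal F\times\mathcal F$, the function $J$ is $\lambda$-strongly convex in $f$ and $\lambda$-strongly concave in $g$, with respect to $\|\cdot\|_\mu$.

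**Theorem 4.3 (Approximation).** Let $\mathcal F$ be any class of critics satisfying Assumption 4.1, and let $f_{\mathcal F}$ solve (2). For every non-crossing $f_0\in\mathcal F$,
$$\|f_{\mathcal F}-f_0\|_\mu\le\frac{3(1+\sqrt2)}{1-\kappa}\Big(\|f_0-f^*\|_\mu+\gamma\|f_0-f^*\|_{\mu'}\Big).$$
In particular, for on-policy data, $\lambda=(1-\gamma)/3$ and a class of non-crossing critics,
$$\mathsf W_\mu(\eta_{f_{\mathcal F}},\eta^\pi)\ \le\ \frac{16}{1-\gamma}\ \inf_{f\in\mathcal F}\mathsf W_\mu(\eta_f,\eta^\pi).$$

**Theorem 4.4 (Convergence).** Let the coordinates of $\phi$ be critics. Let $\Theta$ be compact and convex, with $f_\theta$ non-crossing for all $\theta\in\Theta$. Put
$$G^2=\sup_{x,\theta,\omega}\mathbb E\big[|\nabla\ell(f_\theta,f_\omega)|^2\mid X=x\big],$$
which is finite.

(a) Suppose Assumption 4.1 holds and $\sigma=\lambda_{\min}(\mathbb E[\phi(X,U)\phi(X,U)^\top])>0$. Then $J$ has a unique saddle point $(\theta_*,\omega_*)$, and $f_{\theta_*}$ solves (2). If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, Algorithm 1 converges to this point almost surely. With $\alpha_k=2/(\lambda\sigma(k+1))$,
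$$\mathbb E|\theta_{N+1}-\theta_*|^2\le\frac{4G^2}{\lambda^2\sigma^2(N+1)} .$$

(b) Suppose instead that the transitions are consecutive steps $(X_k,R_k,X_{k+1})$ of one trajectory of $\pi$, with any initial law. With $\lambda=(1-\gamma)/3$ and $\alpha_k=N^{-1/2}$,
$$\frac1N\sum_{k=1}^N\mathbb E\|(f_{\theta_k}-f^*)(X_k)\|_2^2\le\frac{146}{(1-\gamma)^2}\min_{\theta\in\Theta}\frac1N\sum_{k=1}^N\mathbb E\|(f_\theta-f^*)(X_k)\|_2^2+\frac C{\sqrt N}.$$
The constant $C$ depends only on $\gamma$, $\Theta$, the bounds on $\phi$ and $\dot\phi$, and the reward moment bound.

Theorems 4.3 and 4.4 give the three conclusions of Tsitsiklis and Van Roy: uniqueness, convergence and near-best approximation. They impose no relation between the features and the dynamics. Part (b) does not even require ergodicity.

### 4.2 Fast Rate for General Function Classes

Let $\hat f$ minimize $\sup_{g\in\mathcal F}N^{-1}\sum_i\bar\ell_i(f,g)$ over $\mathcal F$, where $\bar\ell_i$ is the averaged loss on transition $i$. We assume that a measurable minimizer exists.

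**Theorem 4.5 (Oracle inequality).** Let $\mu$ be on-policy and $\lambda=(1-\gamma)/3$. Let $\mathcal F$ be any class of critics bounded by $B$. Let $\mathcal N$ be the sup-norm covering number, at radius $B/N$, of the slices $\{f(\cdot,\tau):f\in\mathcal F,\ \tau\in[0,1]\}$. For every non-crossing $f_0\in\mathcal F$,
$$\mathbb E\|\hat f-f^*\|_\mu^2\le\frac c{(1-\gamma)^2}\left\{\|f_0-f^*\|_\mu^2+(B+\|\dot f_0\|_\infty)^2\,\frac{\log(2\mathcal N)}N\right\}.$$

Only the comparator $f_0$ has to be non-crossing. For ReLU networks on a cube, with depth $L$ and $p$ parameters in $[-1,1]$, discretizing the parameters and the level gives $\log\mathcal N\le c\,pL\log(pN)$. The squared Wasserstein error therefore obeys a bound of least-squares form, with no curvature assumption on the check loss.

### 4.3 Off-Policy Data with an Unknown Behavior Policy

**Assumption 4.6 (One-step coverage).** For a known $C_\mu\ge1$ and all $x$, $P^\pi(\cdot|x)\le C_\mu\,\mu$.

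This condition is used by Hong et al. (2024) and, in a similar form, by Xie and Jiang (2021). It holds when transition densities are bounded above and the data density is bounded below. It is stronger than coverage of the occupancy measure. That weaker condition does not suffice in general under realizability alone, even for the mean (Foster et al., 2022; Jia et al., 2024).

Let $\varphi:\mathcal X\to\mathbb R^D$ be bounded, with $\Sigma=\mathbb E[\varphi(X)\varphi(X)^\top]\succ0$ and $\Lambda=\sup_x\varphi(x)^\top\Sigma^{-1}\varphi(x)$. Let $\mathcal V_m$ consist of the functions $\varphi(x)^\top\theta(\tau)$, where $\theta$ is continuous and piecewise linear on $m$ equal intervals.

Put $T=\lceil\log(12C_\mu)/(1-\gamma)\rceil$. Split the data into batches $\mathcal D_0,\dots,\mathcal D_T$ of size $n=\lfloor N/(T+1)\rfloor$. Given weights $w_i$, write
$$M_k=\frac1n\sum_{i\in\mathcal D_k}w_i\varphi(x_i)\varphi(x_i)^\top,\qquad M_k'=\frac1n\sum_{i\in\mathcal D_k}w_i\varphi(x_i')\varphi(x_i')^\top .$$

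*Step 1.* Set $w_i=1$ on $\mathcal D_0$. For $k=1,\dots,T$, choose the least-norm weights on $\mathcal D_k$ satisfying
$$0\le w_i\le2C_\mu,\qquad\frac1n\sum_{i\in\mathcal D_k}w_i\le1+\frac kT,\qquad M_k\succeq M_{k-1}'-\frac{M_0}{2T}. \tag{3}$$
Use zero weights if (3) is infeasible.

*Step 2.* Put $W_i=\gamma^kw_i/n$ for $i\in\mathcal D_k$, and $\lambda=(1-\gamma)/3$. Let $\hat f$ solve $\min_f\sup_g\sum_iW_i\bar\ell_i(f,g)$ over the members of $\mathcal V_m$ that are nondecreasing in $\tau$ at every sampled $x_i$.

The variance is governed by the functional of Bobkov and Ledoux (2019),
$$\mathcal I(f)=\sup_x\int_0^1\tau(1-\tau)\dot f(x,\tau)^2\,d\tau .$$
We set $\mathcal I(f^*)=\infty$ unless every $f^*(x)$ is locally absolutely continuous on $(0,1)$.

**Theorem 4.7 (Off-policy bound).** Suppose Assumption 4.6 holds, $\delta\in(0,1)$, and $n\ge640\,C_\mu^2\Lambda T^2\log(10DT/\delta)$. On an event $E$ of probability at least $1-\delta$, Step 2 is a strongly convex–concave problem with linear constraints. Moreover,
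$$\mathbb E\big[\|\hat f-f^*\|_\mu^2\,\mathbf 1_E\big]\le\frac{c\,C_\mu^2}{(1-\gamma)^3}\,\mathcal E,\qquad \mathcal E=\inf_{f_0}\left\{\|f_0-f^*\|_\mu^2+\frac{D\,\mathcal I(f_0)}n\right\},$$
where $f_0$ ranges over the non-crossing members of $\mathcal V_m$.

The class has $D(m+1)$ parameters, but the bound charges only for $D$.

**Corollary 4.8.** In Theorem 4.7, let $m\ge N$ be a power of two.

(a) *Linear quantiles.* Suppose $f^*(\cdot,\tau)$ lies in the span of $\varphi$ for every $\tau\in(0,1)$. Then $\mathcal E\le4D\,\mathcal I(f^*)/n$. If every return law is supported in an interval of length $B$, then also $\mathcal E\le2B^2\sqrt{D/n}$, with no regularity condition.

(b) *Hölder quantiles.* Let $\mathcal X=[0,1]^d$, and let $\mu$ have a density bounded away from zero. Suppose the slices $f^*(\cdot,\tau)$ lie in a fixed $\beta$-Hölder ball and $\mathcal I(f^*)<\infty$. If $\beta>1$, suppose also that $\dot f^*(x,\tau)/\dot f^*(\tilde x,\tau)\to1$ uniformly as $|x-\tilde x|\to0$, with $0/0=1$. Then piecewise polynomial features give
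$$\|\hat f-f^*\|_\mu=O_P\big(N^{-\beta/(2\beta+d)}\big).$$
This rate is minimax optimal over such models.

The conditions on $f^*$ in (b) hold if $f^*$ is jointly $\beta$-Hölder in $(x,\tau)$ with $\beta\ge1$ and the return densities are bounded. They concern the true return law only.

## 5 Conclusion

The distributional Bellman equation has a convex–concave formulation in quantile coordinates that can be sampled one transition at a time. It gives quantile critics convergence and approximation guarantees of the kind long known for linear value functions, together with Wasserstein rates that need no completeness.

The results concern the new loss (1), not the usual check-loss update. For deep networks the guarantee is statistical, since training remains nonconvex in the weights. We have not optimized the dependence on the horizon or on $C_\mu$, and we report no experiments.

---

# SUPPLEMENTARY MATERIAL

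Section A discusses related work. Section B proves the inequalities behind all the results. Sections C–E prove the statements of Section 4, and Section F records the standard tools used.

## A Related Work

### A.1 Distributional Evaluation with Function Approximation

Linear categorical methods have guarantees without completeness (Bellemare et al., 2019; Peng et al., 2025). Their outputs can be signed measures, and the argument relies on linearity in the probabilities. Qu et al. (2019) obtain local convergence guarantees for nonlinear critics under a Cramér objective.

Fitted methods have rates under completeness (Wu et al., 2023; Hong et al., 2025; Kuang et al., 2026). Hong et al. (2024) remove completeness by minimizing an energy-distance residual, for tabular problems or deterministic transitions. For the mean, van der Laan and Kallus (2025) remove it by occupancy weighting.

### A.2 Ideas Used in the Construction

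The continuous level and the generated target come from Dabney et al. (2018b) and Kuang et al. (2026). Auxiliary critics and saddle points are familiar for the mean (Antos et al., 2008; Liu et al., 2015). Weighted check losses represent spectral risks (Bassett et al., 2004).

The first two terms of (1) amount to a Kantorovich dual bound. Makkuva et al. (2020) give a different minimax use of such bounds. The threshold $h$ is the displacement interpolation of McCann (1997).

Section C uses the standard stochastic approximation recursion (Nemirovski et al., 2009), and Section D uses an offset argument (Liang et al., 2015). Step 1 of Section 4.3 combines the semidefinite reweighting of Kolter (2011) with the forward moment matching of Li and Jiang (2026). The new ingredients are loss (1) and Lemma B.1.

## B Basic Inequalities and Proof of Proposition 3.1

For Lipschitz functions $h,a$ on $[0,1]$ and $y\in\mathbb R$, define
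$$\Psi(h,a;y)=\int_0^1\Big\{\dot a\,\rho_\tau(y-h)-\tfrac12(y-a)^2\Big\}\,d\tau .$$
With $h=(1-\lambda)f+\lambda g$, the integral of (1) over $\tau$ is
$$L(f,g;y)=\Psi(h,g;y)+\big(\tfrac12-\lambda\big)\|f-g\|_2^2. \tag{4}$$

**Lemma B.1.** For all Lipschitz $f,g$ on $[0,1]$ and all $y\in\mathbb R$,
$$L(f,g;y)=-\frac{(y-h(1))_+^2+(h(0)-y)_+^2}{2\lambda}-\frac{1-\lambda}\lambda\Psi(h,f;y)-\frac\lambda2\|f-g\|_2^2. \tag{5}$$
Let $a$ be Lipschitz and nondecreasing. For any $v\in[0,1]$, put $\zeta_v(\tau)=(\tau-\mathbf 1\{v\le\tau\})\dot a(\tau)$. Then
$$L(f,a;y)\ge\big(\tfrac12-\lambda\big)\|f-a\|_2^2-\tfrac12(y-a(v))^2-(1-\lambda)\langle\zeta_v,f-a\rangle, \tag{6}$$
$$L(a,g;y)\le\frac{1-\lambda}{2\lambda}(y-a(v))^2+(1-\lambda)\langle\zeta_v,g-a\rangle-\frac\lambda2\|g-a\|_2^2. \tag{7}$$

*Proof.* The function $A(\tau,z)=\frac12z^2(\tau-\mathbf 1\{z\le0\})$ is $C^1$, with $\partial_zA=\rho_\tau(z)$ and $\partial_\tau A=z^2/2$. Hence
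$$\frac d{d\tau}A(\tau,y-h(\tau))=\tfrac12(y-h)^2-\dot h\,\rho_\tau(y-h)\quad\text{a.e.}$$
Integration gives
$$\Psi(h,h;y)=-\tfrac12(y-h(1))_+^2-\tfrac12(h(0)-y)_+^2 .$$
Next, $\dot h=(1-\lambda)\dot f+\lambda\dot g$, and
$$(1-\lambda)(y-f)^2+\lambda(y-g)^2=(y-h)^2+\lambda(1-\lambda)(f-g)^2.$$
Therefore
$$(1-\lambda)\Psi(h,f;y)+\lambda\Psi(h,g;y)=\Psi(h,h;y)-\tfrac12\lambda(1-\lambda)\|f-g\|_2^2 .$$
Solving for $\Psi(h,g;y)$ and substituting in (4) proves (5).

For any Lipschitz $k$, integration by parts gives
$$\int_0^1(\tau-\mathbf 1\{v\le\tau\})\dot k\,d\tau=k(v)-\int_0^1k\,d\tau.$$
Taking $k=-\frac12(y-a)^2$ yields $\langle\zeta_v,y-a\rangle=\frac12\|y-a\|_2^2-\frac12(y-a(v))^2$.

Now $\rho_\tau(z)\ge(\tau-\mathbf 1\{v\le\tau\})z$ and $\dot a\ge0$. Thus, for every Lipschitz $h$,
$$\Psi(h,a;y)\ge\langle\zeta_v,y-h\rangle-\tfrac12\|y-a\|_2^2=-\tfrac12(y-a(v))^2-\langle\zeta_v,h-a\rangle. \tag{8}$$
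For (6), insert (8) in (4) with $g=a$, so that $h-a=(1-\lambda)(f-a)$. For (7), insert (8) in (5) with $f=a$, so that $h-a=\lambda(g-a)$, and drop the first term of (5). ∎

The lemma leaves $v$ free. We choose it to be the rank of the *true* return.

By the Bellman equation, $R+\gamma f^*(X',U)$ has conditional law $\eta^\pi(X)$ given $X$. Lemma F.1 therefore supplies a uniform variable $V$, independent of $X$, such that
$$f^*(X,V)=R+\gamma f^*(X',U)\quad\text{a.s.} \tag{9}$$
Fix a non-crossing critic $f_0$. Define the following functions of the transition, with $b\ge0$:
$$\xi(\tau)=\mathbb E\big[\tau-\mathbf 1\{V\le\tau\}\mid X,R,X'\big]\,\dot f_0(X,\tau),$$
$$b^2=\mathbb E\big[(R+\gamma f_0(X',U)-f_0(X,V))^2\mid X,R,X'\big].$$
They appear only in the analysis.

**Lemma B.2.** For any critics $f,g$, with $\Delta_f=f-f_0$ and $\Delta_g=g-f_0$,
$$\bar\ell(f,f_0)\ge\big(\tfrac12-\lambda\big)\|\Delta_f(X)\|_2^2-\tfrac12\big(b+\gamma\|\Delta_f(X')\|_2\big)^2-(1-\lambda)\langle\xi,\Delta_f(X)\rangle, \tag{10}$$
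$$\bar\ell(f_0,g)\le\frac{1-\lambda}{2\lambda}b^2+(1-\lambda)\langle\xi,\Delta_g(X)\rangle-\frac\lambda2\|\Delta_g(X)\|_2^2. \tag{11}$$
Moreover, $\mathbb E[\xi(\tau)\mid X]=0$, $|\xi|\le\|\dot f_0\|_\infty$, $\mathbb E[\|\xi\|_2^2\mid X]\le\mathcal I(f_0)$, and
$$(\mathbb Eb^2)^{1/2}\le\|f_0-f^*\|_\mu+\gamma\|f_0-f^*\|_{\mu'}. \tag{12}$$

*Proof.* Apply (6) and (7) with $a=f_0(X)$ and $v=V$. Take $y=R+\gamma f(X',U)$ in (6) and $y=R+\gamma f_0(X',U)$ in (7). Averaging conditionally on the transition gives (11) and, by Minkowski's inequality, (10).

The claims about $\xi$ follow from conditional Jensen and the uniformity of $V$ given $X$. Finally, by (9), the variable squared in the definition of $b^2$ equals
$$\gamma(f_0-f^*)(X',U)-(f_0-f^*)(X,V).$$
This gives (12). ∎

*Proof of Proposition 3.1.* Apply Lemma F.1 to $y=R+\gamma f(X',U)$. It gives $y=q(X,\tilde V)$, where $q(x)$ is the quantile function of $(\mathcal T^\pi\eta_f)(x)$ and $\tilde V$ is uniform and independent of $X$.

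Use $v=\tilde V$ in (6) with $a=g(X)$, and in (7) with $a=f(X)$. The inner products have mean zero. The terms $(y-a(\tilde V))^2$ have means $\|q-g\|_\mu^2$ and $\|q-f\|_\mu^2$, which are the stated Wasserstein distances. ∎

## C Proof of Section 4.1

### C.1 Proof of Theorem 4.2

Fix a transition and a non-crossing $g$. The map $f\mapsto y-h$ is affine and $\dot g\ge0$, so the first term of (1) is convex in $f$. After averaging over the levels, the other two terms form a quadratic in $f$ with second-order part
$$Q(\Delta)=\big(\tfrac12-\lambda\big)\|\Delta(X)\|_2^2-\tfrac12\gamma^2\|\Delta(X')\|_2^2. \tag{13}$$
For $\Delta\in\mathcal F-\mathcal F$, Assumption 4.1 gives
$$\mathbb EQ(\Delta)\ge\big(\tfrac12-\lambda-\tfrac\kappa2\big)\|\Delta\|_\mu^2=\tfrac\lambda2\|\Delta\|_\mu^2 .$$
This proves strong convexity.

Now fix a non-crossing $f$, so that $y$ is fixed and $h$ is affine in $g$. The first term of (5) is concave in $g$. So is the second, because $\dot f\ge0$ makes $\Psi(h,f;y)$ convex in $h$. The third is $\lambda$-strongly concave. Thus $\bar\ell(f,\cdot)$ is concave on every transition, and $J(f,\cdot)$ is $\lambda$-strongly concave. ∎

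### C.2 Proof of Theorem 4.3

Put $t=\|f_{\mathcal F}-f_0\|_\mu$ and $\bar b=(\mathbb Eb^2)^{1/2}$. By optimality,
$$J(f_{\mathcal F},f_0)\le\sup_gJ(f_{\mathcal F},g)\le\sup_gJ(f_0,g).$$
Take expectations in (10) and (11). The terms in $\xi$ vanish. Minkowski's inequality and Assumption 4.1 give
$$\big(\tfrac12-\lambda\big)t^2-\tfrac12(\bar b+\sqrt\kappa\,t)^2\le\frac{1-\lambda}{2\lambda}\bar b^2.$$
Since $\kappa=1-3\lambda$, this implies $\lambda^2t^2-2\lambda t\bar b\le\bar b^2$. Hence $\lambda t\le(1+\sqrt2)\bar b$, and (12) proves the first claim.

On-policy, $\bar b\le2\|f_0-f^*\|_\mu$. The second claim follows from the triangle inequality and $1+6(1+\sqrt2)<16$. ∎

### C.3 Proof of Theorem 4.4

*Unbiased gradients.* Fix $(\theta,\omega)\in\Theta^2$, a transition and $u$. Where $h(\tau)\ne y$, the loss is smooth in the parameters.

For almost every $\tau$ with $h(\tau)=y$ we have $\dot h=0$, and hence $\dot g=0$ because $\dot f,\dot g\ge0$. At such $\tau$, both factors of $\dot g\,\rho_\tau(y-h)$ vanish, and both are Lipschitz in the parameters. Their product is therefore differentiable with gradient zero, which is also the value computed by Algorithm 1.

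The loss is locally Lipschitz in the parameters with constant $O(1+|R|)$. Thus $G<\infty$. By dominated convergence, $\bar\ell$ and $J$ are differentiable at $(\theta,\omega)$, and their gradients are the corresponding averages of $\nabla\ell$.

Write $z_k=(\theta_k,\omega_k)$ and $H_k=(\nabla_\theta\ell,-\nabla_\omega\ell)$ at step $k$. Projection is nonexpansive, so for all $z\in\Theta^2$,
$$|z_{k+1}-z|^2\le|z_k-z|^2-2\alpha_kH_k^\top(z_k-z)+\alpha_k^2|H_k|^2. \tag{14}$$

*Part (a).* By Theorem 4.2, $J$ is $\lambda\sigma$-strongly convex–concave in $(\theta,\omega)$. It is continuous and $\Theta$ is compact. The minimax theorem gives a saddle point $z_*$, which is unique and whose first component solves (2).

Let $\mathbb E_k$ condition on the first $k-1$ steps. Adding the two gradient inequalities gives
$$\mathbb E_kH_k^\top(z_k-z_*)\ge J(\theta_k,\omega_*)-J(\theta_*,\omega_k)+\tfrac{\lambda\sigma}2|z_k-z_*|^2\ge\tfrac{\lambda\sigma}2|z_k-z_*|^2 .$$
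By (14),
$$\mathbb E_k|z_{k+1}-z_*|^2\le(1-\lambda\sigma\alpha_k)|z_k-z_*|^2+\alpha_k^2G^2 .$$
Lemma F.2 shows that, almost surely, $|z_k-z_*|^2$ converges and $\sum\alpha_k|z_k-z_*|^2<\infty$. Since $\sum\alpha_k=\infty$, the limit is zero.

For the stated step sizes, $s_k=\mathbb E|z_k-z_*|^2$ satisfies
$$k(k+1)s_{k+1}\le(k-1)k\,s_k+4G^2/(\lambda\sigma)^2.$$
Summing over $k\le N$ proves the rate.

*Part (b).* Fix $\theta_0\in\Theta$. Put $f_0=f_{\theta_0}$, $z_0=(\theta_0,\theta_0)$ and $\Delta_k=f_{\theta_k}-f_0$. Write
$$a_k=\|\Delta_k(X_k)\|_2,\qquad a_k'=\|\Delta_k(X_{k+1})\|_2,\qquad e_k=\mathbb E\|(f_0-f^*)(X_k)\|_2^2.$$
Let $Q_k=(\frac12-\lambda)a_k^2-\frac12\gamma^2a_k'^2$, and let $\bar H_k$ be $H_k$ averaged over $(\tau_k,u_k)$. The structure found in Section C.1 holds on each transition, so
$$\bar H_k^\top(z_k-z_0)\ge Q_k+\bar\ell_k(f_{\theta_k},f_0)-\bar\ell_k(f_0,f_{\omega_k}).$$

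Apply (10) and (11). By the Markov property, $\xi_k$ has mean zero given $(z_k,X_k)$. Therefore
$$\mathbb EH_k^\top(z_k-z_0)\ge\mathbb E\Big[2Q_k-b_ka_k'-\frac{b_k^2}{2\lambda}\Big]\ge\mathbb E\Big[(1-2\lambda)a_k^2-\big(\gamma^2+\tfrac\lambda2\big)a_k'^2-\frac{b_k^2}\lambda\Big].$$

We have $\gamma^2\le1-3\lambda$. Also $\mathbb Ea_k'^2\le\mathbb Ea_{k+1}^2+CN^{-1/2}$, because $\mathbb E|\theta_{k+1}-\theta_k|\le GN^{-1/2}$ and the critics are uniformly bounded. By (14), the left sides sum to at most $C\sqrt N$. Hence
$$\frac\lambda2\sum_{k\le N}\mathbb Ea_k^2\le\frac1\lambda\sum_{k\le N}\mathbb Eb_k^2+C\sqrt N .$$

By (12), applied with $\mu$ the law of $X_k$, we have $\mathbb Eb_k^2\le2e_k+2e_{k+1}$. The $e_k$ are bounded, so
$$\sum_{k\le N}\mathbb Ea_k^2\le8\lambda^{-2}\sum_{k\le N}e_k+C\sqrt N.$$
Finally, $\mathbb E\|(f_{\theta_k}-f^*)(X_k)\|_2^2\le2\mathbb Ea_k^2+2e_k$ and $16\lambda^{-2}+2\le146(1-\gamma)^{-2}$. ∎

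## D Proof of Section 4.2

Let $P_N$ denote the sample average and put $K=B+\|\dot f_0\|_\infty$. For fixed $\tau$, let $\psi$ range over the slices of $\mathcal F$ minus $f_0(\cdot,\tau)$. Define
$$Z_1(\psi,\tau)=(1-\lambda)\xi(\tau)\psi(X)+\tfrac12\big(1+\tfrac\lambda2\big)\gamma^2\psi(X')^2-\big(\tfrac12-\lambda\big)\psi(X)^2,$$
$$Z_2(\psi,\tau)=(1-\lambda)\xi(\tau)\psi(X)-\tfrac\lambda2\psi(X)^2,$$
and
$$S_j(\tau)=\sup_\psi\Big\{P_NZ_j(\psi,\tau)+\tfrac\lambda8\mu(\psi^2)\Big\},\qquad j=1,2.$$

*Error decomposition.* Optimality gives $P_N\bar\ell(\hat f,f_0)\le\sup_gP_N\bar\ell(f_0,g)$. Insert (10) and (11), and use $(b+z)^2\le(1+2/\lambda)b^2+(1+\lambda/2)z^2$. Adding $\frac\lambda8\|\hat f-f_0\|_\mu^2$ to both sides yields
$$\frac\lambda8\|\hat f-f_0\|_\mu^2\le\int_0^1\{S_1(\tau)+S_2(\tau)\}\,d\tau+\frac3{2\lambda}P_Nb^2. \tag{15}$$

*Bounding the stochastic error.* Since $\gamma^2\mu'\le(1-3\lambda)\mu$ and $|\psi|\le2K$, Lemma B.2 gives, for $j=1,2$,
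$$\mathbb EZ_j\le-\tfrac\lambda4\mu(\psi^2),\qquad|Z_j|\le cK^2,\qquad\mathbb EZ_j^2\le cK^2\mu(\psi^2).$$
Take $t=c_1\lambda/K^2$ with a small absolute constant $c_1$. From $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{tZ_j}\le\exp\{-t\lambda\mu(\psi^2)/8\}$. By independence,
$$\mathbb E\exp\Big\{tN\big(P_NZ_j+\tfrac\lambda8\mu(\psi^2)\big)\Big\}\le1 .$$

The expected maximum over a net of size $\mathcal N$ is therefore at most $\log\mathcal N/(tN)$. Passing from the net to all $\psi$ costs at most $cK^2/N$. Thus
$$\mathbb ES_j(\tau)\le\frac{cK^2\log(2\mathcal N)}{\lambda N}.$$
Take expectations in (15) and use $\mathbb Eb^2\le4\|f_0-f^*\|_\mu^2$. The triangle inequality completes the proof of Theorem 4.5. ∎

## E Proof of Section 4.3

### E.1 Proof of Theorem 4.7

The estimator is invariant under invertible linear changes of $\varphi$, so assume $\Sigma=\mathrm{Id}$. Let $\mathcal H_k$ be generated by the batches before $k$ and the inputs $x_i$ of batch $k$. The weights of batch $k$ are $\mathcal H_k$-measurable.

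*Step (i): Feasibility.* The measure $\nu_k=n^{-1}\sum_{i\in\mathcal D_k}w_iP^\pi(\cdot|x_i)$ has mass at most $1+k/T\le2$. By Assumption 4.6 it has a density $p_k\le2C_\mu$ with respect to $\mu$. Thus $A_k=\int\varphi\varphi^\top d\nu_k\preceq2C_\mu\mathrm{Id}$. For $k<T$, put
$$\widetilde M_{k+1}=\frac1n\sum_{i\in\mathcal D_{k+1}}p_k(x_i)\varphi(x_i)\varphi(x_i)^\top .$$

Given $\mathcal H_k$, each of $M_k'$ and $\widetilde M_{k+1}$ has mean $A_k$. Each is a sum of independent positive semidefinite matrices of norm at most $2C_\mu\Lambda/n$, so its variance parameter is at most $4C_\mu^2\Lambda/n$. Put $\epsilon=1/(8T)$. By Lemma F.3, each lies within $\epsilon$ of $A_k$ in operator norm, except with probability
$$2D\exp\{-n\epsilon^2/(10C_\mu^2\Lambda)\}.$$

The same bound applies to $M_0-\mathrm{Id}$ and to the scalar $n^{-1}\sum_{i\in\mathcal D_{k+1}}p_k(x_i)-\nu_k(\mathcal X)$. Let $E$ be the event that all $3T+2$ deviations are at most $\epsilon$. The condition on $n$ gives $\mathbb P(E)\ge1-\delta$.

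On $E$ we have $M_0\succeq\mathrm{Id}/2$ and
$$\widetilde M_{k+1}\succeq M_k'-2\epsilon\,\mathrm{Id}\succeq M_k'-M_0/(2T).$$
So the weights $p_k(x_i)$ satisfy (3) on batch $k+1$, and every program in Step 1 is feasible.

*Step (ii): Stability.* On $E$, $M_T'\preceq3C_\mu\mathrm{Id}$. Since $\gamma^T\le1/(12C_\mu)$, this gives $\gamma^{T+1}M_T'\preceq M_0/2$. By (3),
$$\sum_{k=0}^T\gamma^k(M_k-\gamma M_k')=M_0+\sum_{k=1}^T\gamma^k(M_k-M_{k-1}')-\gamma^{T+1}M_T'\succeq0 .$$
Put $\hat\mu=\sum_iW_i\delta_{x_i}$ and $\hat\mu'=\sum_iW_i\delta_{x_i'}$. For all $\Delta\in\mathcal V_m$ we obtain
$$\gamma^2\|\Delta\|_{\hat\mu'}^2\le\gamma\|\Delta\|_{\hat\mu}^2,\qquad\|\Delta\|_\mu^2\le2\|\Delta\|_{\hat\mu}^2. \tag{16}$$

The proof of Theorem 4.2 uses monotonicity only at the inputs. It therefore shows that Step 2 is strongly convex–concave. In particular, its finite-dimensional outer minimization has a unique solution.

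*Step (iii): Error bound.* Fix a non-crossing $f_0\in\mathcal V_m$, and put
$$\hat b^2=\sum_iW_ib_i^2,\qquad e^2=2\int_0^1\Big|\sum_iW_i\xi_i(\tau)\varphi(x_i)\Big|^2d\tau .$$
By Cauchy–Schwarz and (16), on $E$,
$$\Big|\sum_iW_i\langle\xi_i,\Delta(x_i)\rangle\Big|\le e\|\Delta\|_{\hat\mu}\qquad\text{for all }\Delta\in\mathcal V_m.$$

Let $t=\|\hat f-f_0\|_{\hat\mu}$. Sum (10) and (11) with weights $W_i$, and use (16) and the optimality of $\hat f$:
$$\frac\lambda2t^2-(\hat b+e)t-\frac{\hat b^2}2\le\frac{1-\lambda}{2\lambda}\hat b^2+\sup_{s\ge0}\Big(es-\frac\lambda2s^2\Big).$$
The supremum equals $e^2/(2\lambda)$. It follows that $\lambda t\le(1+\sqrt2)(\hat b+e)$ on $E$.

Since $w_i\le2C_\mu$ and $\mu'\le C_\mu\mu$, inequality (12) gives
$$\mathbb E\hat b^2\le\frac{8C_\mu^2}{1-\gamma}\|f_0-f^*\|_\mu^2 .$$
Given $\mathcal H_k$, the $\xi_i$ of batch $k$ are independent and centered. All cross terms in $\mathbb Ee^2$ therefore vanish, both within and between batches. Using $\mathbb E|\varphi(X)|^2=D$,
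$$\mathbb Ee^2\le\frac{8C_\mu^2\,D\,\mathcal I(f_0)}{(1-\gamma)n}.$$
Combining these bounds with (16) and the triangle inequality proves the theorem. ∎

### E.2 Proof of Corollary 4.8

*Interpolation in the level.* For $j\ge2$, let $f_j$ interpolate $f^*$ linearly at $1/j,\dots,(j-1)/j$ and be constant on the two end intervals. It is nondecreasing in $\tau$, and its slices are convex combinations of slices of $f^*$. We claim
$$\|f_j-f^*\|_\mu^2\le2\mathcal I(f^*)/j,\qquad\mathcal I(f_j)\le2\mathcal I(f^*). \tag{17}$$

Fix $x$. On an interior interval $I$, the weight $\tau(1-\tau)$ is at least $1/(2j)$ and varies by a factor of at most two. Cauchy–Schwarz gives
$$\int_I\dot f_j^2\le\int_I(\dot f^*)^2,\qquad\int_I(f_j-f^*)^2\le j^{-2}\int_I(\dot f^*)^2 .$$
On the first interval,
$$\int_0^{1/j}(f_j-f^*)^2\le\frac1j\int_0^{1/j}\!\!\int_\tau^{1/j}\dot f^*(u)^2\,du\,d\tau=\frac1j\int_0^{1/j}u\,\dot f^*(u)^2\,du,$$
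and $1-u\ge1/2$ there. The last interval is symmetric. Summing proves (17).

*Part (a).* If $j$ divides $m$, then $f_j\in\mathcal V_m$. Taking $j=m\ge n$ in (17) proves the first bound.

In the bounded case, the oscillations of $f^*(x)$ over the $j$ intervals sum to at most $B$. Hence $\|f_j-f^*\|_\mu^2\le B^2/j$ and $\mathcal I(f_j)\le jB^2/4$. Choose a power of two $j\in[\sqrt{n/D},2\sqrt{n/D}]$. Since $\Lambda\ge D$, the condition on $n$ ensures $2\le j\le m$. This proves the second bound.

*Part (b), upper bound.* Divide $[0,1]^d$ into $k^d$ equal cubes, with $k=\lceil N^{1/(2\beta+d)}\rceil$. Let $\varphi$ span the piecewise polynomials of degree less than $\beta$. Then $D$ and $\Lambda$ are $O(k^d)$, so the condition on $n$ holds with $\delta=1/N$ for large $N$.

Let $\Pi$ be the cubewise Lebesgue $L_2$ projection onto these polynomials. Its sup-norm operator norm is bounded by a constant $C_\Pi$ depending only on $\beta$ and $d$. Put $f_0=\Pi f_m\in\mathcal V_m$. Taylor's theorem gives $\|f_0-f_m\|_\infty=O(k^{-\beta})$.

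If $\beta\le1$, then $\Pi$ is an average. So $f_0$ is non-crossing, and $\mathcal I(f_0)\le\mathcal I(f_m)$ by Jensen's inequality.

If $\beta>1$, the ratio condition passes to $\dot f_m$, which is either zero or an average of $\dot f^*$ over levels. For large $k$ and $x,\tilde x$ in one cube,
$$|\dot f_m(\tilde x,\tau)-\dot f_m(x,\tau)|\le\dot f_m(x,\tau)/C_\Pi.$$
Since $\Pi$ reproduces constants, $0\le\dot f_0\le2\dot f_m$.

In both cases $f_0$ is non-crossing and $\mathcal I(f_0)\le8\mathcal I(f^*)$. Thus $\mathcal E=O(k^{-2\beta}+k^d/N)$, and Markov's inequality gives the rate.

*Part (b), lower bound.* Let $\mu$ be uniform, and let $X'$ be uniform on the left half of the cube, so that $C_\mu=2$. Let $R=q(X)+\varepsilon$, where $q$ is $\beta$-Hölder and vanishes on that half. The noise is independent of $(X,X')$, with density proportional to $(1-z^2)^2$ on $[-1,1]$.

The return is $q(x)+\sum_t\gamma^t\varepsilon_t$, so $\dot f^*$ does not depend on $x$. The noise sum is log-concave with bounded support. Consequently $1/\dot f^*$ is positive and concave on $(0,1)$, and $\tau(1-\tau)\dot f^*$ is bounded. As $\int\dot f^*<\infty$, we get $\mathcal I(f^*)<\infty$. All conditions of (b) hold.

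Take $q=\sum_l\pm\psi_l$, with $\asymp k^d$ disjoint smooth bumps of width $\asymp1/k$ and height $c_2k^{-\beta}$. The square root of the noise density is Lipschitz. Flipping one sign therefore changes the law of the sample by a squared Hellinger distance of $O(c_2^2Nk^{-2\beta-d})$, which is at most one for small $c_2$.

By Lemma F.4, any estimator misses a constant fraction of the signs with probability bounded away from zero, for some choice of signs. Hence any estimator of $q$ has $L_2$ error of order at least $k^{-\beta}$ with such probability. The same holds for $f^*$, because $q=\int_0^1f^*(\cdot,\tau)\,d\tau$. ∎

## F Supporting Lemmas

**Lemma F.1 (Distributional transform; Rüschendorf, 2009).** Let $Y$ have conditional distribution function $F_X$ and quantile function $q(X)$ given $X$. Let $U'$ be an independent uniform variable. Then
$$V=F_X(Y-)+U'\{F_X(Y)-F_X(Y-)\}$$
is uniform and independent of $X$, and $Y=q(X,V)$ almost surely.

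**Lemma F.2 (Robbins and Siegmund, 1971).** Let $A_k,B_k$ be nonnegative adapted variables with $\mathbb E_kA_{k+1}\le A_k-B_k+c_k$, where $c_k\ge0$ and $\sum c_k<\infty$. Then, almost surely, $A_k$ converges and $\sum B_k<\infty$.

**Lemma F.3 (Matrix Bernstein inequality; Tropp, 2012).** Let $Y_i$ be independent, centered, symmetric $D\times D$ matrices with $\|Y_i\|\le L$ and $\|\sum\mathbb EY_i^2\|\le v$. Then
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|>\epsilon\Big)\le2D\exp\Big\{-\frac{\epsilon^2/2}{v+L\epsilon/3}\Big\}.$$

**Lemma F.4 (Assouad's lemma; Tsybakov, 2009, Theorem 2.12).** Let $\{P_s:s\in\{\pm1\}^M\}$ be probability laws. Suppose that laws whose indices differ in one coordinate have squared Hellinger distance $\int(\sqrt{dP_s}-\sqrt{dP_{s'}})^2$ at most one. Then every estimator of $s$ has maximal expected Hamming error at least $\frac M2\big(1-\frac{\sqrt3}2\big)$.
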